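# A Short Proof of Strong Convergence for Generalized Mixed Equilibrium Problems and Bregman Totally Quasi-asymptotically Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Jantakarn and Kaewcharoen concerns common solutions of a monotone generalized mixed equilibrium problem and the fixed point problem for a closed, uniformly asymptotically regular, Bregman totally quasi-asymptotically nonexpansive mapping in a reflexive Banach space. It states that a shrinking projection method converges strongly when the set of common solutions is nonempty and bounded. We give a short proof based on two elementary lemmas, both proved in full. The real-valued convex function generating the distance need only be Gâteaux differentiable, and bounded and totally convex on bounded sets. Coercivity and uniform Fréchet differentiability are not required. The resolvent is taken in its usual implicit form, and an example shows that the formula printed in the original paper needs this correction.

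**MSC:** 47H10; 47J25

**Keywords:** generalized mixed equilibrium problems; Bregman distance; shrinking projection method; reflexive Banach spaces

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real reflexive Banach space $E$ with dual $E^*$. Given $g:C\times C\to\mathbb R$, $\phi:C\to\mathbb R$ and $\psi:C\to E^*$, the generalized mixed equilibrium problem asks for $x\in C$ with

$$G(x,y):=g(x,y)+\langle\psi(x),y-x\rangle+\phi(y)-\phi(x)\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $GMEP(g,\phi,\psi)$ for its solution set. The case $g=0$, $\phi=0$ is a variational inequality. The case $\phi=0$, $\psi=0$ is the equilibrium problem of Blum and Oettli [1], with solution set $EP(g)$. Conversely, $GMEP(g,\phi,\psi)=EP(G)$. Reductions of this kind are well known; see He and Du [2].

In 1967, Bregman [3] replaced the norm in projection methods by a distance $D_f$ generated by a convex function $f$. In 2008, Takahashi, Takeuchi and Kubota [4] introduced the shrinking projection method in Hilbert spaces. Kimura and Takahashi [5] analyzed it in Banach spaces through a theorem on Mosco convergence, and Reich and Sabach [6] studied a version with Bregman projections. In 2013, Bauschke, Chen and Wang [7] gave a concise analysis for Bregman quasi-nonexpansive mappings in finite dimensions. Recent variants are due to Uba [8, 9].

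In 2016, Zhu and Huang [10] applied the method to an equilibrium problem together with a Bregman totally quasi-asymptotically nonexpansive mapping. In 2023, Jantakarn and Kaewcharoen [11, Theorem 3.1] extended their result to (1.1). The proof in [11] rests on eight quoted results, namely Lemmas 2.2, 2.10–2.12 and 2.17–2.20 there. One could instead apply [10] to $G$, but that would only move the work elsewhere.

Our purpose is to prove this theorem directly. We keep the standard Cauchy argument for nested projections, as in [7, 8, 11], and remove the following parts of earlier proofs.

- **Boundedness of the auxiliary sequences.** This requires [7, Lemma 2.6] or [11, Lemma 2.18], and a corresponding hypothesis is imposed in [8, 9]. We use a lower bound for $D_f(a,b)$ that holds when either argument is bounded.
- **Uniform continuity of $\nabla f$.** This is used in [8, 9, 11]. We take limits only along norm convergent sequences, where Gâteaux differentiability suffices.
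- **Prior knowledge that the solution set is closed and convex.** This is proved, quoted or assumed in [7, 8, 9, 11]. Here it is a consequence of convergence. As in [7, 8], the limit is identified without [11, Lemma 2.20].
- **A separate argument that the limit solves (1.1).** The computation [11, (3.26)–(3.35)] is replaced by one passage to the limit, in the inequality that also gives uniqueness of the resolvent.

What remains is one lemma on $D_f$ and one on resolvents. The second also covers the Bregman projection, which is the resolvent of the zero bifunction.

One formula in [11] needs correction. In the resolvent printed there, $\psi$ is evaluated at the given point instead of the unknown one. Read literally, the iteration can be undefined (Example 4.1). We therefore use the usual resolvent of $G$. Our proof also covers the printed version whenever that version has the properties attributed to it in [11] (Remark 3.2).

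## 2. Preliminaries

Besides the monotonicity of difference quotients of convex functions, the proof of the main theorem uses three textbook facts:

- A convex function that is bounded on bounded sets is continuous.
- Closed convex subsets of $E$ are weakly closed, and the bounded ones are weakly compact.
- A point outside a closed convex subset of $\mathbb R^m$ can be strictly separated from it.

**Definition 2.1.** Let $f:E\to\mathbb R$ be convex and Gâteaux differentiable. Its *Bregman distance* is

$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge0.$$

When $D_f(\cdot,x)$ has a unique minimizer on a set $K$, this minimizer is the *Bregman projection* $proj^f_K(x)$. The function $f$ is *totally convex on bounded sets* if

$$\delta(r,\varepsilon):=\inf\{D_f(y,x):\|x\|\le r,\ \|y-x\|=\varepsilon\}>0,\quad\forall r\ge0,\ \varepsilon>0.$$

Expanding the definition of $D_f$ gives the three point identity

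$$D_f(a,b)=D_f(a,c)+D_f(c,b)+\langle\nabla f(c)-\nabla f(b),a-c\rangle.\tag{2.1}$$

Our assumption on $f$ is the following.

**(A)** $f:E\to\mathbb R$ is convex, Gâteaux differentiable, bounded on bounded sets and totally convex on bounded sets.

Every function admitted in [11, Theorem 3.1] satisfies (A).

**Definition 2.2.** A mapping $T:C\to C$, with fixed point set $F(T)$, is

(a) *closed* if $x_n\to x$ and $Tx_n\to y$ imply $Tx=y$;

(b) *uniformly asymptotically regular* if $\sup_{x\in C}\|T^{n+1}x-T^nx\|\to0$;

(c) *Bregman totally quasi-asymptotically nonexpansive* if $F(T)\ne\emptyset$ and

$$D_f(p,T^nx)\le D_f(p,x)+v_n\zeta(D_f(p,x))+\mu_n,\quad\forall n\ge1,\ x\in C,\ p\in F(T),\tag{2.2}$$

where $v_n,\mu_n\ge0$ tend to $0$, and $\zeta:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing with $\zeta(0)=0$.

For a bifunction $g:C\times C\to\mathbb R$ we use the usual conditions, each required for all $x,y,z\in C$:

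(C1) $g(x,x)=0$;

(C2) $g(x,y)+g(y,x)\le0$;

(C3) $\limsup_{t\to0^+}g(tz+(1-t)x,y)\le g(x,y)$;

(C4) $g(x,\cdot)$ is convex and lower semicontinuous.

Parts (1) and (3) of the first lemma are standard. The segment argument in part (2) goes back to Solodov and Svaiter [12] in finite dimensions. For $f=\|\cdot\|^2$, compare Kamimura and Takahashi [13].

**Lemma 2.3.** *Let $f$ satisfy (A).*

*(1) The function $(x,y)\mapsto\langle\nabla f(x),y\rangle$, and hence $D_f$, is norm continuous on $E\times E$.*

*(2) If $\|a-b\|\ge\varepsilon>0$ and $\min\{\|a\|,\|b\|\}\le r$, then $D_f(a,b)\ge\delta(r+\varepsilon,\varepsilon)$. In particular, $D_f(a,b)>0$ for $a\ne b$. Also, if $D_f(a_n,b_n)\to0$ and one of the two sequences converges, then the other converges to the same limit.*

*(3) For every $x\in E$, the sublevel sets of $D_f(\cdot,x)$ are bounded.*

*Proof.* (1) By convexity,

$$\langle\nabla f(x),y\rangle=\inf_{t>0}\frac{f(x+ty)-f(x)}{t}=\sup_{t<0}\frac{f(x+ty)-f(x)}{t}.$$

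Each quotient is continuous in $(x,y)$, so the left side is both upper and lower semicontinuous.

(2) Let $c$ lie on the segment $[a,b]$. The convex function $s\mapsto f(b+s(a-b))$ has a nondecreasing derivative, so the last term of (2.1) is nonnegative. Thus

$$D_f(a,b)\ge D_f(a,c)+D_f(c,b).$$

Choose $c$ at distance $\varepsilon$ from an endpoint of norm at most $r$. The term on the right containing that endpoint is then at least $\delta(r+\varepsilon,\varepsilon)$. The remaining assertions follow because this number is positive.

(3) The function $D_f(\cdot,x)$ is convex and vanishes at $x$. Hence $D_f(y,x)\ge\delta(\|x\|,1)\|y-x\|$ whenever $\|y-x\|\ge1$. ∎

For coercive Legendre functions, the basic properties of the resolvent below are due to Reich and Sabach [14]. Our existence proof follows the classical scheme of [1], using the separation argument of Fan, Glicksberg and Hoffman [15] and the device of Minty [16]. A point of $EP(G)$ supplies the compactness usually obtained from coercivity.

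**Lemma 2.4.** *Let $f$ satisfy (A), and let $G:C\times C\to\mathbb R$ be any bifunction satisfying (C1)–(C4) with $EP(G)\neq\emptyset$. For each $x\in E$ there is exactly one point $z=Rx$ of $C$ such that*

$$G(z,y)+\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0,\quad\forall y\in C.\tag{2.3}$$

*Moreover:*

*(1) $D_f(p,Rx)+D_f(Rx,x)\le D_f(p,x)$ for all $p\in EP(G)$ and $x\in E$;*

*(2) if $w_n\to w$ and $Rw_n\to w$, then $w\in EP(G)$.*

*Proof.* *Existence.* Put $h=D_f(\cdot,x)$ and, for $y,z\in C$,

$$H(y,z)=G(y,z)+h(z)-h(y),\qquad K_y=\{z\in C:H(y,z)\le0\}.$$

Then $H$ satisfies (C2) and (C4), so each $K_y$ is closed and convex. For $p\in EP(G)$ we have $K_p\subset\{h\le h(p)\}$, so $K_p$ is weakly compact by Lemma 2.3(3). It follows that all the $K_y$ have a common point if every finite subfamily does.

Suppose that $K_{y_1}\cap\dots\cap K_{y_m}=\emptyset$. Let $P$ be the convex hull of $y_1,\dots,y_m$, which is compact. By (C4), the set

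$$S=\{s\in\mathbb R^m:\text{ there is }z\in P\text{ with }H(y_i,z)\le s_i\text{ for all }i\}$$

is closed and convex. As $0\notin S$, some $\lambda\in\mathbb R^m$ satisfies $\lambda\cdot s>0$ for all $s\in S$. Since $S+[0,\infty)^m\subset S$, all $\lambda_i\ge0$, and we may assume $\sum_i\lambda_i=1$. Now (C4) and (C2) give the contradiction

$$0<\sum_i\lambda_iH\Big(y_i,\sum_j\lambda_jy_j\Big)\le\sum_{i,j}\lambda_i\lambda_jH(y_i,y_j)\le0.$$

Hence there is $z\in\bigcap_{y\in C}K_y$. For $y\in C$ and $0<t<1$, put $y_t=ty+(1-t)z$. By (C1), (C4) and $z\in K_{y_t}$,

$$0\le tG(y_t,y)+(1-t)G(y_t,z)\le tG(y_t,y)+(1-t)\big(h(y_t)-h(z)\big).$$

Dividing by $t$ and letting $t\to0^+$, we obtain (2.3) from (C3).

*The other assertions.* Let $z,z'$ solve (2.3) for $x,x'$, respectively. Test each inequality at the other solution and add. By (C2),

$$D_f(z,z')+D_f(z',z)=\langle\nabla f(z)-\nabla f(z'),z-z'\rangle\le\langle\nabla f(x)-\nabla f(x'),z-z'\rangle.\tag{2.4}$$

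Taking $x=x'$ gives uniqueness, and then (2.3) shows that $F(R)=EP(G)$.

Taking $x'=z'=p\in EP(G)$ gives $\langle\nabla f(Rx)-\nabla f(x),p-Rx\rangle\ge0$. By (2.1), this is (1).

Finally, take $x=w_n$ and $x'=w$, and let $n\to\infty$. Lemma 2.3(1) gives $D_f(w,Rw)+D_f(Rw,w)\le0$. Thus $Rw=w$, which proves (2). ∎

Apply the lemma to the zero bifunction on any nonempty closed convex set $K$. Every point of $K$ solves that equilibrium problem, so part (1) shows that $proj^f_K(x)$ exists and satisfies

$$D_f(z,proj^f_K(x))+D_f(proj^f_K(x),x)\le D_f(z,x),\quad\forall z\in K.\tag{2.5}$$

## 3. Main Results

For the bifunction $G$ of (1.1), we denote the solution of (2.3) by $Res^f_{g,\phi,\psi}(x)$. Explicitly, it is the point $z\in C$ with

$$g(z,y)+\langle\psi(z),y-z\rangle+\phi(y)-\phi(z)+\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0,\quad\forall y\in C.\tag{3.1}$$

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$, and let $f$ satisfy (A). Suppose that*

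- *$T:C\to C$ is closed, uniformly asymptotically regular and Bregman totally quasi-asymptotically nonexpansive, with $v_n,\mu_n,\zeta$ as in (2.2);*
- *$g:C\times C\to\mathbb R$ satisfies (C1)–(C4), $\phi:C\to\mathbb R$ is convex and lower semicontinuous, and $\psi:C\to E^*$ is continuous and monotone;*
- *$\Omega:=F(T)\cap GMEP(g,\phi,\psi)$ is nonempty and bounded.*

*Then, for every $u\in C$, the iteration*

$$\begin{cases}x_1=u,\\ u_n=Res^f_{g,\phi,\psi}(T^nx_n),\\ Y_n=\{z\in C:D_f(z,u_n)\le D_f(z,x_n)+\xi_n\},\\ Z_n=\bigcap_{i=1}^nY_i,\\ x_{n+1}=proj^f_{Z_n}(u),\end{cases}\tag{3.2}$$

*with $\xi_n=v_n\sup_{p\in\Omega}\zeta(D_f(p,x_n))+\mu_n$, is well defined, and $\{x_n\}$ converges strongly to $proj^f_\Omega(u)$. Moreover, $\Omega$ is closed and convex.*

*Proof.* The bifunction $G$ of (1.1) clearly satisfies (C1) and (C4). It satisfies (C2) because $\psi$ is monotone, and (C3) because $\psi$ is continuous and $-\phi$ is upper semicontinuous. Since $EP(G)\supset\Omega\ne\emptyset$, Lemma 2.4 applies. Write $w_n=T^nx_n$ and $Z_0=C$.

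**Step 1: The iteration is well defined.** Suppose that $x_1,\dots,x_n$ have been constructed. The number $\xi_n$ is finite, since $D_f(\cdot,x_n)$ is bounded on $\Omega$. By Lemma 2.4(1) and (2.2),

$$D_f(p,u_n)+D_f(u_n,w_n)\le D_f(p,w_n)\le D_f(p,x_n)+\xi_n,\quad\forall p\in\Omega.\tag{3.3}$$

Thus $\Omega\subset Y_n$. The set $Y_n$ is closed and convex because $D_f(\cdot,u_n)-D_f(\cdot,x_n)$ is continuous and affine. By induction, $Z_n$ is a closed convex set containing $\Omega$, so $x_{n+1}$ exists. By (2.5), for every $n\ge1$,

$$D_f(z,x_n)+D_f(x_n,u)\le D_f(z,u),\quad\forall z\in Z_{n-1}.\tag{3.4}$$

**Step 2: The sequence converges.** Let $M=\sup_{p\in\Omega}D_f(p,u)<\infty$. For $z\in\Omega$, both terms on the left of (3.4) are at most $M$. Hence $\xi_n\le v_n\zeta(M)+\mu_n\to0$, and $\{x_n\}$ is bounded by Lemma 2.3(3). For $m\ge n$ we may take $z=x_m$, which gives

$$0\le D_f(x_m,x_n)\le D_f(x_m,u)-D_f(x_n,u).$$

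So $\{D_f(x_n,u)\}$ is nondecreasing and bounded, and $\sup_{m\ge n}D_f(x_m,x_n)\to0$. By Lemma 2.3(2), $\{x_n\}$ is a Cauchy sequence. Its limit $x^*$ lies in every $Z_n$, because these sets are closed and decreasing.

**Step 3: The limit is $proj^f_\Omega(u)$.** We use parts (1) and (2) of Lemma 2.3 twice. Since $x^*\in Y_n$,

$$D_f(x^*,u_n)\le D_f(x^*,x_n)+\xi_n\to0,$$

so $u_n\to x^*$. Now fix $p\in\Omega$. As $x_n$ and $u_n$ have the same limit, (3.3) gives

$$D_f(u_n,w_n)\le D_f(p,x_n)-D_f(p,u_n)+\xi_n\to0,$$

so $w_n\to x^*$.

Since $u_n=Rw_n$, Lemma 2.4(2) yields $x^*\in EP(G)$. Uniform asymptotic regularity gives $\|Tw_n-w_n\|\to0$, so $Tw_n\to x^*$, and $Tx^*=x^*$ because $T$ is closed. Thus $x^*\in\Omega$. Letting $n\to\infty$ in (3.4), we get

$$D_f(p,x^*)+D_f(x^*,u)\le D_f(p,u),\quad\forall p\in\Omega.$$

Therefore $x^*$ is the unique minimizer of $D_f(\cdot,u)$ on $\Omega$, that is, $x^*=proj^f_\Omega(u)$.

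For the last assertion, start the iteration at any point $u$ of the closed convex hull of $\Omega$. Then $u$ lies in every $Z_n$, so $x_n=u$ for all $n$, and $u=x^*\in\Omega$. ∎

**Remark 3.2.** In place of $\langle\psi(z),y-z\rangle$ in (3.1), the paper [11] has $\langle\psi(x),y-x\rangle$ in its Lemma 2.17 and $\langle\psi(x),y-z\rangle$ in its formula (3.27). That lemma asserts that the resolvent is everywhere defined, single-valued and Bregman firmly nonexpansive, with fixed point set $GMEP(g,\phi,\psi)$.

Bregman firm nonexpansiveness is exactly inequality (2.4), and we deduced parts (1) and (2) of Lemma 2.4 from (2.4) and $F(R)=EP(G)$ alone. Hence Steps 1–3 apply unchanged to either printed variant whenever it has the asserted properties.

The case $\phi=0$, $\psi=0$ gives the theorem of Zhu and Huang [10], as stated in [11, Corollary 3.2], with fewer conditions on $f$.

**Corollary 3.3.** *Let $E,C,f,T,g$ be as in Theorem 3.1, and let $\Omega=F(T)\cap EP(g)$ be nonempty and bounded. Then the sequence defined by (3.2) with $\phi=0$ and $\psi=0$ converges strongly to $proj^f_\Omega(u)$.*

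Likewise, uniform smoothness in [11, Corollary 3.4] can be weakened to smoothness.

**Corollary 3.4.** *Let $E$ be smooth and uniformly convex, and let $f=\frac1q\|\cdot\|^q$ with $1<q<\infty$. If $C,T,g,\phi,\psi,\Omega$ are as in Theorem 3.1, then the sequence defined by (3.1) and (3.2) converges strongly to $proj^f_\Omega(u)$.*

*Proof.* The space $E$ is reflexive. The function $f$ is convex, bounded on bounded sets and Gâteaux differentiable, and its gradient is the duality mapping $J_q$. By Xu [17], for each $r>0$ there is a strictly increasing function $\rho_r$ with $\rho_r(0)=0$ such that

$$\|x+y\|^q\ge\|x\|^q+q\langle J_qx,y\rangle+\rho_r(\|y\|)\quad\text{whenever }\|x\|,\|y\|\le r.$$

So $f$ is totally convex on bounded sets, and Theorem 3.1 applies. ∎

## 4. Numerical Examples

In the first example the iterates can be computed exactly. It also shows why the resolvent is defined by (3.1).

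**Example 4.1.** Let $E=C=\mathbb R$, $f(x)=x^2/2$, $g=0$, $\phi=0$ and $\psi(x)=3x$. Let $T$ be the identity, with $v_n=\mu_n=0$, and let $u=1$. Then $\Omega=\{0\}$, and the hypotheses of both Theorem 3.1 and [11, Theorem 3.1] hold.

(a) The resolvent (3.1) is $x\mapsto x/4$. Hence $Z_n=(-\infty,5x_n/8]$ and $x_n=(5/8)^{n-1}\to0$.

(b) With the term $\langle\psi(x),y-z\rangle$, the resolvent becomes $x\mapsto-2x$. Then $u_1=-2$, $Y_1=(-\infty,-1/2]$, $x_2=-1/2$, $u_2=1$ and $Y_2=[1/4,\infty)$. Thus $Z_2=\emptyset$, and $x_3$ does not exist.

(c) With the term $\langle\psi(x),y-x\rangle$, the point $z=u_1$ must satisfy $3(y-1)+(z-1)(y-z)\ge0$ for all real $y$. The coefficient of $y$ must vanish, so $z=-2$. The left side then equals $-9$, so $u_1$ does not exist.

The second example shows that (A) is strictly weaker than the hypothesis on $f$ in [11].

**Example 4.2.** On $E=\mathbb R$, let $f(x)=e^x$. Then $D_f(y,x)=e^x\big(e^{y-x}-1-(y-x)\big)$, so

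$$\delta(r,\varepsilon)=e^{-r}(e^{-\varepsilon}-1+\varepsilon)>0.$$

Thus $f$ satisfies (A). It is not coercive, since $f(x)/|x|\to0$ as $x\to-\infty$.
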